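# On the Number of Conditional Independence Tests with One, Two, or Many Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Without hidden variables, a causal graph on $p$ nodes can be learned up to Markov equivalence with $p^{s+\mathcal O(1)}$ conditional independence tests, where $s$ is the size of the largest clique that the data leave unoriented. We ask how much hidden confounding this guarantee tolerates, and show that the answer depends on whether the confounders overlap. We give an algorithm that learns the partial ancestral graph with $\mathcal O(p^{s+6})$ tests whenever sharing a hidden cause is a transitive relation. This covers one arbitrary hidden variable, as well as any number of confounders with disjoint sets of children, with no bound on degrees. In contrast, two overlapping confounders force $\Omega(2^p/p)$ tests even when $s=1$, which is within a polynomial factor of exhaustive search. Together, the two results classify every confounding pattern as tractable or intractable.

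## 1 Introduction

Constraint-based causal discovery recovers the equivalence class of a directed acyclic graph (DAG) from conditional independence (CI) tests. The classical bounds on the number of tests are exponential in the maximum degree (Spirtes et al., 2000). Franquesa Monés, Zhang and Uhler (2026) replaced the degree by the size $s$ of the largest undirected clique in the essential graph. Their algorithm, Greedy Ancestral Search (GAS), uses $\mathcal O(p^{s+4})$ tests, and they show that $2^s-s-1$ tests are necessary. The exponential cost of discovery is thus tied to what the data cannot identify.

GAS assumes that the observed distribution is faithful to a DAG on the observed variables. In discussing their real-data example, its authors note that latent confounders can invalidate the conclusions it draws. We ask whether the guarantee itself survives: *how much hidden confounding can be present before $s$ ceases to control the number of tests?*

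A single confounder already causes difficulty. Take the graph in Figure 1 of their paper, and add one observed node $c$ and one hidden node $L$:

$$t\to b_i\to z\quad(1\le i\le m),\qquad t\to c\leftarrow L\to z. \tag{1}$$

To separate $t$ from $z$, one must condition on every $b_i$ and not on $c$. For $m\ge3$, GAS places $c$ in its first prefix node set and conditions on it from then on, so it keeps the false edge $t\to z$. In general, a separator may have to contain a large part of the prefix and omit another large part.

In this work, we show that the part to omit can be computed from earlier test results, as long as confounders do not overlap. The resulting algorithm, *Confounded Ancestral Search* (CAS), uses $\mathcal O(p^{s+6})$ tests, however many confounders there are and however many children they have. We then show that this assumption cannot be dropped: with two overlapping confounders, no algorithm improves substantially on exhaustive search.

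### 1.1 Related works

The closest work is Franquesa Monés et al. (2026). It builds on the prefix node sets of Shiragur et al. (2024) and on the testing bounds of Zhang et al. (2024). All three concern DAGs without hidden nodes.

With hidden variables, the target is the partial ancestral graph, which FCI recovers (Spirtes et al., 2000; Richardson and Spirtes, 2002; Zhang, 2008). FCI+ uses $p^{\mathcal O(d)}$ tests when this graph has maximum degree $d$ (Claassen et al., 2013). The bound for L-MARVEL is exponential in a generalized in-degree (Akbari et al., 2021). The children of a confounder form a clique, so both bounds are exponential in the number of these children. Other methods handle large confounders through low-rank structure in linear models (Frot et al., 2019; Squires et al., 2022). The latter paper also assumes a single hidden parent per variable. Hou et al. (2026) obtain a quadratic number of queries using interventions. We use only observational CI tests.

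Several of our tools are borrowed. Inferring ancestry from minimal independences and dependences follows Tian et al. (1998) and Claassen and Heskes (2011). Closing a set under stored separators is the hierarchy construction of FCI+. Our normal form resembles the loyal equivalent graph of Zhang and Spirtes (2005). The stopping rule and the emphasis on Meek's first rule are adapted from GAS.

### 1.2 Organization

Section 2 fixes notation and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds. Section 6 discusses limitations, and Appendix A contains the remaining proofs.

## 2 Preliminaries

### 2.1 Graph definitions

We write $\mathrm{Pa}(v)$, $\mathrm{Ch}(v)$, $\mathrm{Anc}(v)$ and $\mathrm{Des}(v)$ for the parents, children, proper ancestors and proper descendants of $v$. Square brackets include $v$ itself, and for a set of nodes we take unions. A set $X$ is a *prefix node set* if $\mathrm{Anc}[X]=X$. The *moral graph* of a DAG joins all nodes with a common child and drops the orientations. We use two published results.

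**Proposition 1** (Lauritzen, 1996, Proposition 3.25). *In a DAG, $C$ d-separates $A$ and $B$ if and only if it separates them in the moral graph of the subgraph induced by $\mathrm{Anc}[A\cup B\cup C]$.*

**Proposition 2** (Andersson et al., 1997, Theorem 4.1). *The essential graph $\mathcal E(\mathcal D)$ of a DAG $\mathcal D$ is a chain graph. Each of its directed edges $x\to y$ occurs in one of these configurations of $\mathcal E(\mathcal D)$:*

- *(a) $c\to x$, with $c,y$ nonadjacent;*
- *(b) $c\to y$, with $c,x$ nonadjacent;*
- *(c) $x\to c\to y$;*
- *(d) $x-c_1\to y$ and $x-c_2\to y$, with $c_1,c_2$ distinct and nonadjacent.*

### 2.2 Markov equivalence with hidden variables

Let $\mathbb P$ be a distribution on a set $V$ of $p$ observed variables. A DAG on $V\cup H$, where $H$ is a set of hidden nodes, is an *explanation* of $\mathbb P$ if its d-separations among subsets of $V$ are exactly the CI relations of $\mathbb P$. We assume that the true causal DAG is an explanation and that all tests are answered correctly. We write $a\perp b\mid C$ for independence given $C\setminus\{a,b\}$.

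Two observed nodes are *adjacent* if no subset of $V$ makes them independent. The *partial ancestral graph* (PAG) joins all adjacent pairs. On the edge between $a$ and $b$, the mark at $a$ is a tail if $a$ is an ancestor of $b$ in every explanation, an arrowhead if in none, and a circle otherwise. Given the adjacencies and one separator for each nonadjacent pair, the orientation rules of FCI compute the PAG in polynomial time without further tests (Zhang, 2008).

An edge with two circles is *unoriented*. Equivalently, each endpoint is an ancestor of the other in some explanation. We let $s\ge1$ be the largest size of a set of nodes pairwise joined by unoriented edges. Without hidden nodes, this is the parameter of GAS (Remark 1).

The *latent projection* of a DAG is a graph on $V$. It has an edge $a\to b$ if the DAG has a directed path from $a$ to $b$ whose interior nodes are hidden. It has an edge $a\leftrightarrow b$ if some hidden node has such paths to both $a$ and $b$. DAGs with the same latent projection have the same d-separations on $V$ (Verma and Pearl, 1990; see also Evans, 2016).

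The following facts are standard.

**Lemma 1.** *Suppose $a\perp b\mid C$ with $a,b\notin C$. In every explanation:*

- *(a) if $w\in V\cap\mathrm{Anc}[C\cup\{a,b\}]$, then $a\perp b\mid C\cup\{w\}$;*
- *(b) if deleting any one node of $C$ destroys the independence, then $C\subseteq\mathrm{Anc}[\{a,b\}]$.*

*Proof.* We apply Proposition 1. In (a), the moral graph is unchanged and the separator grows. In (b), suppose $C\setminus\mathrm{Anc}[\{a,b\}]$ is nonempty, and delete its last node $c$ in a topological order. The new moral graph is a subgraph of the old one and does not contain $c$. So the separation persists, a contradiction. ∎

## 3 Main results

**Definition 1.** A DAG has *non-overlapping confounding* if, in its latent projection, $a\leftrightarrow b\leftrightarrow c$ with $a\ne c$ implies $a\leftrightarrow c$.

This holds for every DAG with at most one hidden node. It also holds whenever no two hidden nodes are joined by an edge or share a child.

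**Theorem 1.** *If $\mathbb P$ has an explanation with non-overlapping confounding, then CAS (Algorithm 1) outputs its PAG using $\mathcal O(p^{s+6})$ CI tests and $p^{s+\mathcal O(1)}$ time.*

The implied constants are absolute. CAS is told neither $s$ nor anything about the number or location of the hidden nodes. The class includes all DAGs without hidden nodes, so exponential dependence on $s$ is necessary in the worst case by the bound of Franquesa Monés et al. (2026).

**Theorem 2.** *For every $p\ge10$ there is a family of DAGs with $p$ observed nodes, two hidden nodes and $s=1$ with the following property. Any algorithm that outputs the PAG of each member with probability at least $1/2$ needs at least $2^p/(64p)-1$ CI tests in the worst case. This holds even if tests between arbitrary sets of variables are allowed.*

There are only $\binom p2 2^{p-2}$ pairwise tests, so this bound is tight up to a factor $\mathcal O(p^3)$.

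A *confounding pattern* is a family $\mathcal F$ of sets of hidden nodes with $\varnothing\in\mathcal F$. A DAG *follows* $\mathcal F$ if its hidden nodes have no parents and the set of hidden parents of each observed node belongs to $\mathcal F$.

**Corollary 1.** *If having a nonempty intersection is a transitive relation on $\mathcal F$, then DAGs following $\mathcal F$ can be learned with $\mathcal O(p^{s+6})$ tests. Otherwise they require $\Omega(2^p/p)$ tests, even when $s=1$.*

### 3.1 Outline of methods

**Upper bound.** Whenever CAS separates a pair, it stores a minimal and a maximal separator. The maximal ones give prefix node sets, and the minimal ones consist of ancestors. We show that, once the ancestors of a node have been processed, these records locate its parents up to one unoriented clique, which can be enumerated.

The main difficulty is a nonadjacent pair $u,v$ with $u\to q\leftrightarrow v$, as in (1). There may be many such nodes $q$, and a separator must avoid all of them and their descendants. We enumerate only the earliest $q$, and read the parents of $v$ off the records involving $q$ and $u$. Transitivity of confounding ensures that the resulting set also avoids all other choices of $q$.

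**Lower bound.** One confounder affects almost all variables. A second affects an unknown subset of them, together with one further node $y$. The first confounder masks the second in every test that omits $y$. A test involving $y$ returns independence only if it identifies the unknown subset exactly.

## 4 Upper bound

Throughout this section, $\mathbb P$ satisfies the hypothesis of Theorem 1. Lemmas 2, 3, 7 and 8 are proved in Appendix A.

### 4.1 A normal form

Given a DAG $\mathcal G$ on $V$ and a partition of $V$ into *groups*, form a DAG $\mathcal D$ by adding one hidden common parent to each group of size at least two. Some such $\mathcal D$ explains $\mathbb P$: take the directed part of the latent projection for $\mathcal G$ and its bidirected components for the groups. From now on, $\mathrm{Pa}$, $\mathrm{Anc}$ and so on refer to $\mathcal G$.

Let $K(v)$ be the group of $v$. Its other members are the *mates* of $v$, and $v$ is *confounded* if it has a mate. A *spouse* of $v$ is a mate that is neither an ancestor nor a descendant of $v$. A *first spouse* of $v$ is one that has no spouse of $v$ among its proper ancestors.

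Two nodes are *linked* in a prefix node set $X$ if both lie in $\mathrm{Pa}[K\cap X]$ for some group $K$. Let $\Gamma(X)$ be the graph of linked pairs. The next lemma specializes the Markov properties of Richardson (2003).

**Lemma 2.**

- *(a) For disjoint $A,B,C\subseteq V$, the set $C$ d-separates $A$ and $B$ in $\mathcal D$ if and only if it separates them in $\Gamma(\mathrm{Anc}[A\cup B\cup C])$.*
- *(b) Let $X\supseteq C\cup\{u,v\}$ be a prefix node set containing no child of $v$. If $u\notin\mathrm{Pa}[K(v)\cap X]$ and $\mathrm{Pa}[K(v)\cap X]\subseteq C\cup\{v\}$, then $u\perp v\mid C$.*

**Lemma 3.** *The DAG $\mathcal G$ and the groups can be chosen so that $\mathcal D$ explains $\mathbb P$ and:*

- *(N1) if $a,b$ are mates and $a\in\mathrm{Anc}(b)$, then $\mathrm{Pa}[a]\subseteq\mathrm{Pa}(b)$;*
- *(N2) if $a,b$ are spouses, then $a$ has a parent that is not adjacent to $b$;*
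- *(N3) every confounded node has a spouse.*

*Under (N1), two nodes are adjacent if and only if they are spouses or are joined by an edge of $\mathcal G$.*

We fix such a choice. It is used only in the analysis.

### 4.2 Learning prefix node sets

To *record* a pair $\{a,b\}$ for which $a\perp b\mid C$ has been found, we compute two sets using $\mathcal O(p^2)$ tests:

- $Z_{ab}$ is obtained from $C\setminus\{a,b\}$ by deleting single nodes, preserving independence, until no deletion is possible.
- $X_{ab}$ is obtained from $C\cup\{a,b\}$ by adding single nodes, preserving independence, until no addition is possible.

**Lemma 4.** *For a recorded pair $\{a,b\}$:*

- *(a) $X_{ab}$ is a prefix node set and $Z_{ab}\subseteq\mathrm{Anc}[\{a,b\}]$;*
- *(b) $X_{ab}$ contains no child of $a$ that is a child or a mate of $b$;*
- *(c) every node outside $X_{ab}$ is a descendant of $a$ or $b$.*

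*Proof.* Part (a) is Lemma 1. By Lemma 2(a), a prefix node set containing $a,b$ separates them exactly when they are not linked in it. This gives (b).

For (c), let $w\notin X_{ab}$, and let $w_0$ be a topologically first node of $\mathrm{Anc}[w]\setminus X_{ab}$. Then $X_{ab}\cup\{w_0\}$ is a prefix node set, and by maximality $a,b$ are linked in it. They are not linked in $X_{ab}$, so $w_0$ is a child of $a$ or $b$. ∎

**Definition 2.** Given the current records, let

$$U_v=\bigcap_{X_{ab}\ni v}X_{ab},\qquad N_v=\bigcup_{X_{ab}\not\ni v}X_{ab},\qquad B_v=U_v\cap N_v,$$

where an empty intersection is $V$.

These are prefix node sets. The set $U_v$ contains $\mathrm{Anc}[v]$, and $N_v$ is disjoint from $\mathrm{Des}[v]$. The definition gives

$$\begin{aligned}
x\in U_v&\ \Longrightarrow\ U_x\subseteq U_v,\quad N_x\subseteq N_v,\quad B_x\subseteq B_v,\\
x\in B_v&\ \Longrightarrow\ U_x\subseteq B_v.
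\end{aligned}\tag{2}$$

For the analysis, put $S_v=B_v\cup\mathrm{Anc}(v)$, a prefix node set that omits $v$. The *rank* of $v$ is the pair $(|U_v|,|\mathrm{Anc}[v]|)$, ordered lexicographically. By (2), every $x\in S_v$ has smaller rank than $v$ and satisfies $S_x\subseteq S_v$. By (N1),

$$\mathrm{Pa}[K(v)\cap S_v]\subseteq B_v\cup\mathrm{Pa}(v).\tag{3}$$

**Definition 3.** The *closure* $\langle A\rangle$ is the smallest superset of $A$ that contains $Z_{ab}$ whenever it contains a recorded pair $\{a,b\}$. A pair $\{x,y\}$ is *open* if it is not recorded, $x\notin\langle N_y\cup\{y\}\rangle$ and $y\notin\langle N_x\cup\{x\}\rangle$. An *open clique* is a set, possibly empty, all of whose pairs are open.

**Lemma 5.** *Every undirected edge of $\mathcal E(\mathcal D)$ between observed nodes is unoriented, and every unoriented edge is open.*

*Proof.* Every DAG equivalent to $\mathcal D$ is an explanation, which gives the first claim. For the second, take an explanation in which $y$ is an ancestor of $x$. Let $A$ consist of $N_y$, $y$ and the observed ancestors of $y$ in that explanation. By Lemma 1(a), both $N_y$ and $A$ are closed under taking observed ancestors there. Hence $x\notin A$, and Lemma 1(b) gives $\langle N_y\cup\{y\}\rangle\subseteq A$. The other condition is symmetric. ∎

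The next definition specifies when a node has been processed.

**Definition 4.** A node $v$ is *settled* if:

- (S1) $\{u,v\}$ is recorded for every $u\notin\mathrm{Des}[v]$ that is not adjacent to $v$ and satisfies $\mathrm{Anc}[u]\cap K(v)\subseteq S_v$;
- (S2) $\{u,z\}$ is recorded for every first spouse $z$ of $v$ and every $u\in\mathrm{Pa}(v)$ not adjacent to $z$.

In particular, (S1) covers all ancestors of $v$ that are not adjacent to it.

**Lemma 6.** *Let $v$ be settled and confounded. Then its first spouses lie in $N_v$, and $\mathrm{Pa}(v)\setminus K(v)\subseteq B_v$.*

*Proof.* Let $z$ be a first spouse, which exists by (N3). By (N2), $v$ has a parent $u$ not adjacent to $z$. By (S2) and Lemma 4(b), $X_{uz}$ exists and omits $v$, so $z\in N_v$.

Let $x\in\mathrm{Pa}(v)\setminus K(v)$. If $x$ is not adjacent to $z$, then $X_{xz}$ omits $v$ for the same reason. Otherwise $x\to z$, since $z\notin\mathrm{Anc}(v)$, and so $x\in X_{uz}$. In both cases $x\in N_v\cap U_v$. ∎

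The closure recovers directed edges, and so it locates the parents of a node up to one unoriented clique.

**Lemma 7.** *Suppose all nodes of $\mathrm{Anc}[y]$ are settled. If $x\in V$ and $x\to y$ is directed in $\mathcal E(\mathcal D)$, then $x\in\langle N_y\cup\{y\}\rangle$.*

**Lemma 8.** *Define $Y_v(W)=B_v\cup(\langle N_v\cup W\rangle\setminus N_v)$. If all nodes of $\mathrm{Anc}(v)$ are settled, then some open clique $W$ with $|W|\le s$ satisfies*

$$B_v\cup\mathrm{Pa}(v)\subseteq Y_v(W)\subseteq S_v.$$

### 4.3 Learning the PAG via CAS

We need two more sets, both computable from the records:

$$F(q,v)=\{x:\ \{x,q\}\text{ is recorded and }v\notin X_{xq}\},$$

$$R(u,q,k)=\bigcup\{U_z:\ z\in B_k,\ \{u,z\}\text{ is recorded},\ q\notin X_{uz},\ \{q,z\}\text{ is not recorded}\}.$$

**Algorithm 1: Confounded Ancestral Search (CAS)**

1. Start with no recorded pairs and $\ell=0$.
2. While there is an open clique of size $\ell$:
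   - For every open clique $W$ of size $\ell$, every ordered pair $(u,v)$ of distinct nodes that is not recorded, and all $q,k\in V$, test $u\perp v\mid C_i$ for
   $$\begin{aligned}C_1&=Y_v(W),\\ C_2&=Y_v(W)\cup B_u,\\ C_3&=Y_q(W)\cup F(q,v)\cup F(k,v)\cup R(u,q,k).\end{aligned}$$
   - If some test returns independence, record one such pair and set $\ell=0$. Otherwise increase $\ell$ by one.
3. Apply the FCI orientation rules to the graph of unrecorded pairs, with separators $Z_{ab}$, and return the result.

In example (1), the choice $W=\{t\}$ separates each $b_i$ from $c$, with $X_{b_ic}=V\setminus\{z\}$. Then $F(c,z)=\{b_1,\dots,b_m\}$, and $C_3$ with $q=k=c$ separates $t$ from $z$. The following lemma shows that such progress is always possible.

**Lemma 9.** *If some nonadjacent pair is not recorded, then a test of Algorithm 1 with $|W|\le s$ returns independence.*

*Proof.* In each case, $W$ is the clique from Lemma 8 for the node whose set $Y$ is used.

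**Case 1: some unrecorded nonadjacent pair $\{u,v\}$ has all nodes of $\mathrm{Anc}[\{u,v\}]$ settled.**

By (S1), neither node is an ancestor of the other, and $\mathrm{Anc}[u]$ contains a mate $a$ of $v$ with $a\notin S_v$. Thus $v$ is confounded, and by symmetry so is $u$.

We claim that $\mathrm{Anc}[u]\subseteq B_u\cup K(u)$. Take a directed path to $u$ that starts outside $K(u)$. Its last node outside $K(u)$ lies in $B_u$ by Lemma 6 and (2), and hence so does its first node.

Since $K(u)\ne K(v)$, we get $a\in B_u\setminus B_v$. By (2), $u\notin U_v$, and symmetrically $v\notin U_u$. The prefix node set $X=S_u\cup S_v\cup\{u,v\}$ therefore contains no child of $u$ or of $v$. In particular $u\notin\mathrm{Pa}[K(v)\cap X]$. The claim and (3) give

$$\mathrm{Pa}[K(v)\cap X]\subseteq B_u\cup B_v\cup\mathrm{Pa}[v].$$

By Lemma 2(b), $u\perp v\mid C_2$.

If Case 1 does not apply, some node is unsettled. Let $k$ be one of least rank and put $K=K(k)$. All nodes of $S_k$ are settled. Since Case 1 does not apply,

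$$\text{every nonadjacent pair inside }S_k\text{ is recorded.}\tag{4}$$

**Case 2: (S1) fails at $k$ for a node $u$ with no child in $K\cap S_k$.**

Let $v=k$ and $X=S_k\cup\{k\}\cup\mathrm{Anc}[u]$. Then $X$ contains no child of $k$, and $K\cap X\subseteq S_k\cup\{k\}$. Hence $u\notin\mathrm{Pa}[K\cap X]$. By (3) and Lemma 2(b), $u\perp v\mid C_1$.

**Case 3: neither of the above.**

If (S1) fails at $k$, let $u$ be a node for which it fails and put $v=k$. Otherwise (S2) fails, and we let $v$ be a first spouse of $k$ and $u$ a parent of $k$ for which it fails. In both situations $\{u,v\}$ is nonadjacent and unrecorded, $v\in K$, and

$$Q=\mathrm{Ch}(u)\cap K\cap(S_k\cup\{k\})$$

is nonempty. Thus $u\in S_k$, and $v\notin S_k$ by (4). By (N1) and nonadjacency,

$$u\notin K,\qquad \mathrm{Ch}(u)\cap K\cap\mathrm{Anc}[v]=\varnothing.\tag{5}$$

Let $q\in Q$ have least rank. Then $S_q\subseteq S_k$ and $S_q\cap Q=\varnothing$, and Lemma 8 applies to $q$. Write $R=R(u,q,k)$, which by (2) is a prefix node set inside $B_k$. We verify the hypotheses of Lemma 2(b) for $C_3$ and

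$$X=S_q\cup R\cup\mathrm{Anc}[v].$$

*Step 1: $X$ contains $C_3\cup\{u,v\}$ and no child of $v$.* Neither $q$ nor $k$ is a proper ancestor of $v$. By Lemma 4(c), $F(q,v)$ and $F(k,v)$ lie in $\mathrm{Anc}(v)$. Also $Y_q(W)\cup\{u\}\subseteq S_q$. Finally, $S_q\cup R$ lies in the prefix node set $S_k$, which omits $v$.

*Step 2: $u\notin\mathrm{Pa}[K\cap X]$.* By (5) and the choice of $q$, it suffices to show $R\cap Q=\varnothing$. If $q=k$, then $R\subseteq S_q$ and we are done.

Otherwise $q\in S_k$. Consider a node $z$ contributing $U_z$ to $R$. By (4), it is adjacent to $q$. It is not a child of $q$, since $q\notin X_{uz}$.

- If $z$ is a parent of $q$, then $z\in B_q$, so $U_z\subseteq B_q$, which is disjoint from $Q$.
- If $z$ is a spouse of $q$, then $z\in K$, so every node of $Q$ is a mate of $z$. By Lemma 4(b), $X_{uz}\supseteq U_z$ is disjoint from $Q$.

*Step 3: $\mathrm{Pa}[K\cap X]\subseteq C_3\cup\{v\}$.* By (3) and (N1), this set lies in $B_q\cup\mathrm{Pa}(q)\cup R\cup\mathrm{Pa}[v]$. It remains to show that every $x\in\mathrm{Pa}(v)$ lies in $C_3$.

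First suppose $x\notin\mathrm{Pa}(k)$. Then $v$ is a first spouse of $k$, so $x\notin\mathrm{Des}[k]$ and $\mathrm{Anc}[x]\cap K\subseteq\mathrm{Anc}(k)$. Hence $x$ is not adjacent to $k$. Since (S1) holds at $k$ in this situation, $\{x,k\}$ is recorded. Lemma 4(b) gives $x\in F(k,v)$.

Now suppose $x\in\mathrm{Pa}(k)$. If $x\in\mathrm{Pa}(q)$, then $x\in Y_q(W)$. Otherwise $q\ne k$, so $x,q\in S_k$. By (5), $x\notin\mathrm{Des}[q]$, which leaves two possibilities.

- If $x$ is not adjacent to $q$, then (4) and Lemma 4(b) give $x\in F(q,v)$.
- If $x$ is a spouse of $q$, then it is not a parent of $u$. By (5), it is not a child or mate of $u$ either. By (4), $\{u,x\}$ is recorded, and Lemma 4(b) gives $q\notin X_{ux}$. Hence $x\in N_q\subseteq N_k$, so $x\in B_k$ and $x\in R$.

Lemma 2(b) now gives $u\perp v\mid C_3$. ∎

*Proof of Theorem 1.* Only nonadjacent pairs are ever recorded. Divide the run into rounds, starting a new round after each recording. Subsets of open cliques are open cliques. By Lemma 9, as long as some nonadjacent pair is unrecorded, the current round therefore records a pair at some $\ell\le s$.

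In the last round, all nonadjacent pairs are recorded, so every node is settled and the output is the PAG. Consider an open pair $\{x,y\}$ in this round. If $x,y$ were spouses, (N2) and Lemma 4(b) would give $x\in N_y$. So they are joined by an edge of $\mathcal G$. This edge is undirected in $\mathcal E(\mathcal D)$ by Lemma 7, and hence unoriented by Lemma 5. The last round thus also performs tests only for $\ell\le s$.

There are at most $\binom p2+1$ rounds. Each considers at most $2p^s$ sets $W$, with $\mathcal O(p^4)$ tests per set, and spends $\mathcal O(p^2)$ tests on recording. The total is $\mathcal O(p^{s+6})$. All conditioning sets are computable in polynomial time, and only cliques of size at most $s+1$ are searched for. ∎

**Remark 1.** Lemma 5 and the analysis of the last round show that the unoriented edges are exactly the undirected edges of $\mathcal E(\mathcal D)$ within $V$. A DAG without hidden nodes satisfies (N1)–(N3) vacuously. For such a DAG, $s$ is therefore the maximum undirected clique size of its essential graph.

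## 5 Lower bound

Let $m=2+\lceil\log_2p\rceil$ and $n=p-m-2$, so that $2^n\ge2^p/(32p)$. The observed nodes are $a_1,\dots,a_m$, $w_0,\dots,w_n$ and $y$. Fix distinct sets $A_0,\dots,A_n\subseteq\{a_1,\dots,a_m\}$, each containing $a_1$ and $a_2$, with $A_0=\{a_1,\dots,a_m\}$. This is possible because $2^{m-2}\ge p$.

For $J\subseteq\{1,\dots,n\}$, put $C_J=\{w_j:0\le j\le n,\ j\notin J\}$. The DAG $\mathcal D_J$ has hidden nodes $L_1,L_2$ and these edges:

- $L_1\to w_j$ and $a\to w_j$, for every $j$ and every $a\in A_j$;
- $L_2\to y$, and $L_2\to w_j$ for every $j\in J$;
- $w_j\to y$ for every $w_j\in C_J$.

Every DAG has a faithful Gaussian distribution (Spirtes et al., 2000), so each $\mathcal D_J$ explains some $\mathbb P$.

**Lemma 10.** *A test that does not involve $y$ has the same answer in every $\mathcal D_J$. A test $A\perp B\mid C$ with $y\in A\cup B\cup C$ returns independence only if $C\cap\{w_0,\dots,w_n\}=C_J$. Moreover, $a_i\perp y\mid C_J$ for every $i$.*

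*Proof.* We work in the moral graph of Proposition 1. If the test omits $y$, so does this graph. If $L_2$ is present, each of its observed neighbors is a neighbor of $L_1$. Deleting $L_2$ thus changes no separation, and the remaining graph does not depend on $J$.

If the test involves $y$, the graph contains $w_0$. So $L_1$ is joined to every observed node present other than $y$. Independence then requires that $A$ or $B$ equals $\{y\}$, and that $C$ separates $y$ from $L_1$. The paths $y-w_j-L_1$ force $C_J\subseteq C$. If $w_j\in C$ for some $j\in J$, then $L_1$ and $L_2$ are joined, and the path $y-L_2-L_1$ avoids $C$.

Finally, in the test $a_i\perp y\mid C_J$, all neighbors of the set $\{y,L_2\}$ lie in $C_J$. ∎

*Proof of Theorem 2.* We first check that $s=1$. The pairs $\{a_i,a_{i'}\}$, and the pairs $\{a,w_j\}$ with $a\notin A_j$, are marginally independent. The pairs $\{a_i,y\}$ are separated by $C_J$. For each remaining pair, Lemma 1 excludes one ancestral direction in all explanations:

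- Let $a\in A_j$ and choose another $a'\in A_j$. Conditioning on $w_j$ destroys $a\perp a'$, so $w_j$ is not an ancestor of $a$.
- Let $i\ne j$. Without loss of generality there is $a\in A_i\setminus A_j$. Conditioning on $w_i$ destroys $a\perp w_j$, so $w_i$ is not an ancestor of $w_j$.
- Let $j\ge1$ and choose $a\in A_0\setminus A_j$. Conditioning on $y$ opens the path $a\to w_0\leftarrow L_1\to w_j$, so $y$ is not an ancestor of $w_j$.
- The node $w_0$ lies in every separator of $a_1$ and $y$, and it is not an ancestor of $a_1$. So it is an ancestor of $y$.

Hence no edge is unoriented.

By Lemma 10, the $2^n$ DAGs have distinct CI relations, and therefore distinct PAGs. Define the *default* answer to a test as the common answer if the test omits $y$, and as dependence otherwise. Each test deviates from its default for at most one $J$.

Fix the random choices of an algorithm that uses at most $T$ tests, and run it on the default answers. For all but at most $T$ sets $J$, the run on $\mathcal D_J$ is identical to this one, and its output is correct for at most one of those sets. For uniformly random $J$, the success probability is thus at most $(T+1)/2^n$. Success probability $1/2$ requires $T\ge2^{n-1}-1\ge2^p/(64p)-1$. ∎

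*Proof of Corollary 1.* In the transitive case, Theorem 1 applies. Otherwise there are $F_1,F_2,F_3\in\mathcal F$ such that $F_2$ meets both $F_1$ and $F_3$, while $F_1\cap F_3=\varnothing$. In $\mathcal D_J$, replace the hidden parents by $F_1$ for the nodes of $C_J$, by $F_2$ for the other nodes $w_j$, and by $F_3$ for $y$. The latent projection is unchanged, so Theorem 2 applies. ∎

## 6 Discussion

The largest unoriented clique controls the number of CI tests under any amount of non-overlapping confounding. The bound for CAS exceeds the bound for GAS by only a factor $p^2$. One hidden variable is therefore always tractable in this sense, while two can make the problem almost as hard as exhaustive search.

**Limitations and future work.** Our results concern an exact CI oracle without selection bias, and we report no experiments. Like GAS, CAS may condition on large sets, and its finite-sample behavior remains to be studied. We have not optimized the additive constant in the exponent. Finally, suppose that only $r$ observed variables have more than one hidden parent. Restricting Section 5 to $|J|=r$ shows that $\Omega(p^r)$ tests are needed for fixed $r$. We do not know whether $p^{\mathcal O(s+r)}$ tests suffice.

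## A Omitted proofs of upper bound

### A.1 Proof of Lemma 2

Let $X=\mathrm{Anc}[A\cup B\cup C]$. The moral graph of Proposition 1 consists of $X$ and the hidden parents of its nodes. No two hidden nodes are joined. The hidden parent of a group $K$ has neighborhood $\mathrm{Pa}[K\cap X]$, and the edges between observed nodes are those inside the sets $\mathrm{Pa}[x]$ for $x\in X$.

Hidden nodes are never conditioned on. Replacing each of them by a clique on its neighborhood thus preserves separation, and the result is $\Gamma(X)$. This proves (a).

In (b), the ancestors of $C\cup\{u,v\}$ lie in $X$. Since $v$ has no child there, all nodes linked to it lie in $\mathrm{Pa}[K(v)\cap X]\setminus\{v\}\subseteq C\setminus\{u,v\}$. Now apply (a). ∎

### A.2 Proof of Lemma 3

Among all choices for which $\mathcal D$ explains $\mathbb P$, maximize the number of edges of $\mathcal G$ and, subject to that, the number of groups. We compare choices using Lemma 2(a).

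*(N1).* Adding edges from $\mathrm{Pa}[a]$ to $b$ changes no ancestral relation. A prefix node set containing $b$ also contains $a$, so no set $\mathrm{Pa}[K\cap X]$ changes. By maximality, these edges are already present.

*Adjacency.* Mates, and the endpoints of an edge, are linked in every prefix node set containing them, so they are adjacent. By (N1), mates that are not spouses are joined by an edge.

Conversely, suppose $a,b$ are neither mates nor joined by an edge, and without loss of generality $b\notin\mathrm{Anc}(a)$. The set $X=\mathrm{Anc}[\{a,b\}]$ contains no child of $b$. A child of $a$ in $K(b)\cap X$ would lie in $\mathrm{Anc}[b]$ and force $a\to b$ by (N1). So $a\perp b\mid X$ by Lemma 2(b).

*(N2).* Suppose $a,b$ are spouses in a group $K$ and every parent of $a$ is adjacent to $b$. Put $I=\mathrm{Anc}[a]\cap K$. By (N1), each node of $\mathrm{Pa}[I]\setminus K$ is a parent of $a$. Such a node is adjacent to $b$ but is not a mate or child of $b$, so it is a parent of $b$. Therefore

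$$\mathrm{Pa}[I]\subseteq I\cup\mathrm{Pa}(b),\qquad \mathrm{Anc}[a]\subseteq I\cup\mathrm{Anc}(b).$$

Add the edge $a\to b$, which creates no cycle. Consider a test whose nodes had ancestral set $X$ before the change. If $b\notin X$, nothing changes.

If $b\in X$, the ancestral set becomes $X\cup I$. The clique of $\Gamma$ belonging to $K$ gains exactly the nodes of $I\setminus X$, and the other cliques are unchanged. The new nodes are not involved in the test and lie in this one clique only, so any path through them can be shortened to avoid them. Every answer is preserved, contradicting maximality.

*(N3).* Suppose a confounded node $a\in K$ has no spouse, and move it to a group of its own. Only prefix node sets $X$ containing $a$ could be affected. If $X$ contains a former mate of $a$ that descends from it, then (N1) gives $\mathrm{Pa}[a]\subseteq\mathrm{Pa}[(K\setminus\{a\})\cap X]$. Otherwise all its former mates in $X$ are its ancestors, and (N1) gives the reverse inclusion. In both cases $\Gamma(X)$ is unchanged, contradicting the maximality of the number of groups. ∎

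### A.3 Proof of Lemma 7

We first show that the records have ruled out unshielded colliders among the ancestors outside $N_v$.

**Lemma 11.** *Suppose all nodes of $\mathrm{Anc}(v)$ are settled, and let $a\in\mathrm{Anc}(v)\setminus N_v$. Then:*

- *(a) $a$ has no spouse in $\mathrm{Anc}[v]$;*
- *(b) if $a$ and another node $b\in V$ have a common child in $\mathrm{Anc}[v]$, then they are joined by an edge of $\mathcal G$.*

*Proof.* Since $a\notin N_v$, every set $X_{ab}$ contains $v$, and hence all of $\mathrm{Anc}[v]$.

(a) Otherwise $\mathrm{Anc}[v]$ contains a first spouse $z$ of $a$. By (N2), $z$ has a parent $b$ not adjacent to $a$. We have $b\notin\mathrm{Des}[a]$ and $\mathrm{Anc}[b]\cap K(a)\subseteq\mathrm{Anc}(a)$, so $\{a,b\}$ is recorded by (S1). Then $z\in X_{ab}$, contradicting Lemma 4(b).

(b) Suppose not. By (a), the nodes $a,b$ are nonadjacent. If $b\in\mathrm{Des}(a)$, the pair is recorded by (S1) at $b$. Otherwise (a) gives $\mathrm{Anc}[b]\cap K(a)\subseteq\mathrm{Anc}(a)$, and the pair is recorded by (S1) at $a$. Their common child lies in $X_{ab}$, contradicting Lemma 4(b). ∎

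*Proof of Lemma 7.* Put $T=\mathrm{Anc}[y]\setminus N_y$. We may assume $x\in T$. Since $N_y$ is a prefix node set, $T$ contains every node on a directed path between two of its nodes. For each edge $a\to b$ inside $T$, we have:

- (i) If $b$ is confounded, then $a$ is its mate. Otherwise Lemma 6 and (2) would give $a\in B_b\subseteq N_y$.
- (ii) Every other parent of $b$ in $\mathcal D$ is joined to $a$ in $\mathcal D$. For an observed parent this is Lemma 11(b), and for a hidden parent it follows from (i).

*Claim.* If an edge $a\to b$ inside $T$ is directed in $\mathcal E(\mathcal D)$, then $\mathcal D$ has a chordless directed path $x_0\to\cdots\to a\to b$ whose first node is hidden or in $N_y$ and whose other nodes lie in $T$.

We use induction on $b$ along a topological order, going through the configurations of Proposition 2.

- Configuration (b) contradicts (ii).
- In configuration (d), the nodes $c_1,c_2$ cannot both be parents of $a$ in $\mathcal D$, since that v-structure would be directed in $\mathcal E(\mathcal D)$. So $a\to c_1$, say. Then $c_1\in T$, and (ii) fails for $c_1\to b$.
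- In configuration (c), we have $c\in T$. Take the path for $a\to c$ and replace its last node by $b$. By (ii) applied to $c\to b$, a chord into $b$ would give a chord into $c$ in the old path.
- In configuration (a), the path $c\to a\to b$ works if $c$ is hidden or in $N_y$. Otherwise $c\in T$, and we append $b$ to the path for $c\to a$. A chord into $b$ would have to start before $c$. By (ii), it would give a chord into $a$ in the old path.

This proves the claim. Apply it to $x\to y$ to obtain a path $x_0,\dots,x_r=y$ with $x_{r-1}=x$. Nonconsecutive observed nodes on this path are nonadjacent by Lemma 3, so these pairs are recorded by (S1).

If $x_0$ is hidden, we replace it by a first spouse $z$ of $x_1$. By Lemma 6 and (2), $z\in N_y$, and by Lemma 11(a), $z\notin\mathrm{Anc}[y]$. Since the path is chordless, $x_2$ is not a mate of $x_1$. Repeated use of (i) shows that $x_2,\dots,x_r$ are not confounded. For $j\ge2$, the node $z$ is thus not a mate, parent or descendant of $x_j$, and $\{z,x_j\}$ is recorded by (S1).

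In either case we have a sequence of observed nodes from $N_y$ to $y$ in which all nonconsecutive pairs are recorded. Any such pair $x_i,x_j$ is connected in $\mathcal D$ by a collider-free path whose observed interior nodes are $x_{i+1},\dots,x_{j-1}$. Hence $Z_{x_ix_j}$ contains one of these nodes. Starting from the two ends and repeating this argument, we find that $\langle N_y\cup\{y\}\rangle$ contains the whole sequence, and in particular $x$. ∎

### A.4 Proof of Lemma 8

Let $M=\mathrm{Pa}(v)\setminus N_v$. By Lemma 11(b), $M$ is a clique of $\mathcal G$. If $M$ is empty, take $W=\varnothing$. Otherwise let $w$ be its last node, and let $W$ consist of $w$ and the nodes of $M$ joined to $w$ by an undirected edge of $\mathcal E(\mathcal D)$.

The set $W$ lies in one chain component, so all its edges are undirected. By Lemma 5, $W$ is an open clique and $|W|\le s$.

For $x\in M\setminus W$, the edge $x\to w$ is directed in $\mathcal E(\mathcal D)$. Lemma 7 and (2) give

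$$x\in\langle N_w\cup\{w\}\rangle\subseteq\langle N_v\cup W\rangle.$$

Thus $M\subseteq Y_v(W)$. The other parents of $v$ lie in $N_v\cap U_v=B_v$, which proves the first inclusion.

For the second, $N_v\cup\mathrm{Anc}(v)$ is a prefix node set containing $N_v\cup W$. By Lemma 4(a), it contains $\langle N_v\cup W\rangle$. Hence $Y_v(W)\subseteq B_v\cup\mathrm{Anc}(v)=S_v$. ∎
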